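\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DRODA}{\mathsf{DRODA}}
\newcommand{\Shrink}{\mathsf{Shrink}}

\title{The Exact Law of Error Propagation in\\ Manifold-Constrained Gradual Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

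\begin{abstract}
We study gradual domain adaptation along distributions $P_0,\ldots,P_T$ from a known family, of which only $P_0$ is labeled. Each step has Wasserstein cost at most $\eta$, where changing a label costs $\lambda$. Saberi et al.\ bounded the final error by the $T$-fold iterate of $u\mapsto g(2\lambda u+\eta)$, with $g$ their compatibility function. We determine the best bound that $g$ allows. Let $\rho_0=0$, and let $\rho_t$ be the largest $r\le\rho_{t-1}+\eta$ with $r\le2\lambda g(r)$. For every nondecreasing $g\le1/2$, the worst-case minimax error is exactly $g(\rho_T)$. This holds at every horizon for transport costs of order one, and for $T\ge2\lceil\lambda/\eta\rceil$ for costs of any order. The earlier algorithm can have error $1/2$ where this optimum is zero. We also give finite-sample bounds for arbitrary compatible families on $[0,1]^d$, $d\ge3$. With $n$ unlabeled points per domain, the constraint becomes $r\le2\lambda g(r)+\eps$. A slack $\eps$ of order $\min\{n^{-1/d},(\eta/n)^{1/(d+1)}\}$ is unavoidable, and for affine $g$ below the critical slope this is the exact order of the excess minimax error, with no assumption on the complexity of the classifiers.
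\end{abstract}

\section{Introduction}

Labels are often collected once, while the data keep changing. Gradual domain adaptation asks for how long those labels remain useful when fresh unlabeled data are available along the way. Formally, there is a sequence $P_0,\ldots,P_T$ of feature-label distributions with small Wasserstein steps. The learner sees $P_0$ and the features of the later distributions, and must classify well under $P_T$. The main concern is that mistakes made at one step are inherited by the next.

Saberi et al.\ \cite{saberi} gave a general framework for this question. All distributions lie in a known family $\G$, called a manifold. A \emph{compatibility function} $g$ bounds the error that one classifier can guarantee on a Wasserstein ball within $\G$. Their algorithm $\DRODA$ alternates pseudo-labeling with distributionally robust optimization (DRO), and their main result \cite[Theorem 2.3]{saberi} bounds its final error by
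\begin{equation}\label{eq:old}
\bigl[g(2\lambda(\cdot)+\eta)\bigr]^{\circ T}(\Delta_0).
\end{equation}
Here $\circ T$ denotes $T$-fold composition, $\eta$ is the step size, $\lambda$ is the cost of changing a label, and $\Delta_0\ge0$ is the robust error at $P_0$. This theorem assumes exact knowledge of the feature marginals. It also leaves open how much of the growth in \eqref{eq:old} is due to the problem and how much to the algorithm.

We settle the latter question with matching upper and lower bounds. The main observation is that uncertainty about the labels limits itself. Suppose the distributions consistent with the data lie in a ball of radius $r$. They share a feature marginal and a classifier of error at most $g(r)$, so they are within $2\lambda g(r)$ of one another. Uncertainty can therefore persist only at radii with $r\le2\lambda g(r)$. It advances through this set in steps of at most $\eta$, and it stops at the first gap that it cannot cross. For every $g$, we construct a problem in which it advances exactly this fast.

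The result gives a necessary and sufficient condition on $g$ for the error to stay below chance at all horizons. Under the hypothesis $g(r)\le\alpha+r/(3\lambda)$ of \cite[Corollary 2.4]{saberi}, it replaces the bound $3\alpha+\eta/\lambda$ by the optimal bound $3\alpha$. We then extend the law to finite samples, without a parametric model. For slow drift, the accuracy depends on the number $n/\eta$ of samples per unit of drift, so even one point per domain can be enough.

Section \ref{sec:prev} discusses earlier work. Section \ref{sec:method} presents the method and its guarantee, and Section \ref{sec:limits} shows that the guarantee is optimal. Section \ref{sec:finite} contains the non-asymptotic analysis, and Section \ref{sec:concl} concludes. The proofs are in the two appendices.

\subsection{Previous Works}\label{sec:prev}

Kumar et al.\ \cite{kumar} analyze gradual self-training under margin assumptions and obtain a bound exponential in $T$. Wang et al.\ \cite{wang} and He et al.\ \cite{he} give bounds linear in $T$ for Lipschitz losses and predictors. More recently, Heidarizadeh et al.\ \cite{heidarizadeh} study confidence-filtered pseudo-labels, and Chen et al.\ \cite{chen} generate intermediate domains by optimal transport. These works analyze particular procedures under other assumptions. The closest work is \cite{saberi}, from which we take the model, the compatibility function, and the idea of centering a DRO ball at pseudo-labeled data. Its finite-sample theorems concern Gaussian models with linear classifiers. We know of no subsequent improvement of \eqref{eq:old}, and of no minimax lower bound in terms of $g$.

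Several of our tools have earlier sources. Tracking all states consistent with the observations is set-membership filtering \cite{bertsekas}, and comparing the radius and diameter of such a set is standard in optimal recovery \cite{micchelli}. Frogner et al.\ \cite{frogner} restrict a Wasserstein ball by the unlabeled marginal in a single domain. Keehan et al.\ \cite{keehan} balance sample size against Wasserstein drift for fully observed data, a trade-off that reappears when we pool domains. Our concentration lemma uses the usual dyadic argument \cite{weed}. Lower bounds from indistinguishable unlabeled data appear in \cite{bdllp,bdu}, and our finite-sample construction uses the classical link between the dual distance of a code and limited independence \cite{ms}.

\subsection{Notations and Definition}

Features lie in $\X\subseteq\mathbb{R}^d$ and labels in $\{\pm1\}$. For a distribution $P$ on $\X\times\{\pm1\}$ and a Borel classifier $h$, let $P_\X$ be the feature marginal, let $R_P(h)=P(h(X)\ne y)$, and let $P^h$ be the law of $(X,h(X))$. Fix $p,q\in[1,\infty)$ and $\lambda,\eta>0$. The transport cost is
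\[
\W(P,Q)=\inf\E\bigl[\|X-X'\|_p^q+\lambda\mathbf{1}\{y\ne y'\}\bigr],
\]
with the infimum over couplings of $P$ and $Q$. It satisfies the triangle inequality when $q=1$. For a family $\G$ of distributions, put $\B_r(C|\G)=\{P\in\G:\W(C,P)\le r\}$. An \emph{$\eta$-path} is a sequence $P_0,\ldots,P_T\in\G$, $T\ge1$, with $\W(P_{t-1},P_t)\le\eta$ for all $t$.

Given a class $\Hc$ of classifiers and a set $S$ of distributions, write
\[
\Delta(S)=\inf_{h\in\Hc}\sup_{P\in S}R_P(h).
\]
\emph{DRO on $S$} means choosing a minimizer. As in \cite{saberi}, we describe algorithms as if minimizers exist. Otherwise, near-minimizers add an arbitrarily small amount to the error bounds, and the minimax statements are unaffected.

For reference, $\DRODA$ starts from the ball $\B_\eta(P_0|\G)$. At stage $t=0,\ldots,T-1$, it performs DRO on its current ball, obtaining a classifier $h_t$ and a value $\Delta_t$. Its next ball is $\B_{\lambda\Delta_t+\eta}(P_{t+1}^{h_t}|\G)$, and its output is $h_{T-1}$.

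\section{The Proposed Method: Gradual Domain Adaptation via Marginal-Filtered DRO}\label{sec:method}

The only structural assumption in this section is the following one.

\begin{definition}[Compatibility \cite{saberi}]
Let $g:[0,\infty)\to[0,1]$ be nondecreasing. The pair $(\G,\Hc)$ is \emph{$g$-compatible} if $\Delta(\B_r(C|\G))\le g(r)$ for all $C\in\G$ and $r\ge0$.
\end{definition}

Our bounds are expressed through a sequence of radii derived from $g$. The slack $\eps$ below will account for sampling error in Section \ref{sec:finite}.

\begin{definition}[Sustainable Radii]
For $\eps\ge0$ and $a\ge0$, let
\[
F_\eps=\{r\ge0:\ r\le2\lambda g(r)+\eps\},\qquad \Phi_\eps(a)=\max\bigl(F_\eps\cap[0,a]\bigr),
\]
and define
\begin{equation}\label{eq:rho}
\rho_0(\eps)=0,\qquad \rho_t(\eps)=\Phi_\eps\bigl(\rho_{t-1}(\eps)+\eta\bigr).
\end{equation}
When $\eps=0$ we write $F$, $\Phi$ and $\rho_t$.
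\end{definition}

\begin{lemma}\label{lem:rho}
The maximum defining $\Phi_\eps$ exists. The radius $\rho_t(\eps)$ is nondecreasing in $t$ and $\eps$, and it equals a constant $\rho_\infty(\eps)$ for $t\ge2\lceil(2\lambda\sup g+\eps)/\eta\rceil$. This constant is the smallest $a\ge0$ with $F_\eps\cap(a,a+\eta]=\emptyset$, and
\begin{equation}\label{eq:fixed}
\rho_\infty(\eps)=2\lambda g(\rho_\infty(\eps))+\eps .
\end{equation}
\end{lemma}

Algorithm \ref{alg:pop} keeps the distributions that can explain the observations and is robust against those only. It has the same input as $\DRODA$ and does not need to know $g$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Marginal-Filtered DRO}\label{alg:pop}
\KwIn{$P_0$ and the marginals $P_{1,\X},\ldots,P_{T,\X}$}
$S_0\leftarrow\{P_0\}$\;
\For{$t=1,\ldots,T$}{
$S_t\leftarrow\{Q\in\G:\ Q_\X=P_{t,\X}\text{ and }\W(Q',Q)\le\eta\text{ for some }Q'\in S_{t-1}\}$\;
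}
\KwResult{$h^*\leftarrow$ DRO on $S_T$}
\end{algorithm}

\begin{theorem}[Error Propagation Bound]\label{thm:upper}
Let $(\G,\Hc)$ be $g$-compatible and let $P_0,\ldots,P_T$ be an $\eta$-path. The output of Algorithm \ref{alg:pop} satisfies the following.
\begin{enumerate}
\item[(a)] If $q=1$, then $R_{P_T}(h^*)\le g(\rho_T)$.
\item[(b)] For every $q\ge1$,
\[
R_{P_T}(h^*)\le\bigl[g\bigl(\Phi(2\lambda(\cdot)+\eta)\bigr)\bigr]^{\circ T}(0)\le g(\rho_\infty)=\frac{\rho_\infty}{2\lambda}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:thm}. Since $\Phi(a)\le a$, the first bound in (b) never exceeds \eqref{eq:old}. In terms of radii, \eqref{eq:old} iterates $r\mapsto2\lambda g(r)+\eta$, so it stops growing only where the graph of $2\lambda g$ lies at least $\eta$ below the diagonal. Theorem \ref{thm:upper} only needs the graph to lie below the diagonal, by any amount, over an interval of length $\eta$.

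\section{Theoretical Limits on Error Propagation}\label{sec:limits}

The best guarantee that can be deduced from compatibility is
\[
\M_T(g)=\sup_{(\G,\Hc)}\ \inf_{\widehat h}\ \sup_{P_0,\ldots,P_T}\E\,R_{P_T}(\widehat h).
\]
The outer supremum is over $g$-compatible pairs in any dimension, and the inner one is over $\eta$-paths. The learner $\widehat h$ knows $\G$, $\Hc$, all parameters, $P_0$ and all feature marginals. It may be randomized, and its output need not belong to $\Hc$.

Only the values of $g$ up to $1/2$ matter. Indeed, the proof of Theorem \ref{thm:upper} remains valid if a fair coin is added to $\Hc$, and this replaces $g$ by $\min\{g,1/2\}$.

\begin{theorem}[Exact Minimax Error]\label{thm:exact}
Let $g$ be nondecreasing, put $\bar g=\min\{g,1/2\}$, and compute $\rho_t$ from $\bar g$. For all $p,q$ and $T\ge1$, we have $\bar g(\rho_T)\le\M_T(g)\le\bar g(\rho_\infty)$. Moreover,
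\[
\M_T(g)=\bar g(\rho_T)
\]
for every $T$ when $q=1$, and for every $T\ge2\lceil\lambda/\eta\rceil$ when $q>1$.

The lower bound holds for a finite family $\G$ and a class $\Hc$ of VC dimension at most one that contains an error-free classifier for each member of $\G$. One can take $d=1$ when $q=1$, and $d=5$ otherwise.
\end{theorem}

No continuity or concavity of $g$ is required. The theorem shows exactly when compatibility rules out a loss of all label information.

\begin{corollary}[Criterion for Bounded Error Propagation]\label{cor:crit}
For every $q\ge1$, we have $\sup_T\M_T(g)<1/2$ if and only if there is an $a\in[0,\lambda)$ such that $2\lambda\bar g(r)<r$ for all $r\in(a,a+\eta]$.

Now let $g(r)=\min\{1,\alpha+\beta r\}$ with $\alpha,\beta\ge0$. Put $A=\alpha/(1-2\lambda\beta)$ if $2\lambda\beta<1$, and $A=\infty$ otherwise. Then $\sup_T\M_T(g)=\min\{1/2,A\}$, and for $q=1$,
\[
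\M_T(g)=\min\bigl\{\tfrac12,\ \alpha+\beta T\eta,\ A\bigr\}.
\]
\end{corollary}

For $\beta=1/(3\lambda)$ we get $A=3\alpha$, so the drift term in \cite[Corollary 2.4]{saberi} disappears. The constant $3$ and the critical slope $1/(2\lambda)$ cannot be improved. The next result shows that a better analysis of $\DRODA$ could not have given Theorem \ref{thm:upper}.

\begin{theorem}[Separation from $\DRODA$]\label{thm:sep}
Let $p=q=1$, $T\ge2\lambda/\eta$, and $g(r)=\min\{1/2,(r-\eta/4)_+/(2\lambda)\}$. There are a $g$-compatible pair on $\mathbb{R}^2$ and an $\eta$-path on which Algorithm \ref{alg:pop} has error $0$, while $\DRODA$ has error $1/2$ under every rule for breaking ties.
\end{theorem}

$\DRODA$ does not use the last marginal, but this is not the cause of the separation. If Algorithm \ref{alg:pop} omits the marginal constraint at $t=T$, the proof of Theorem \ref{thm:upper}(a) gives error at most $g(\rho_{T-1}+\eta)$. In this example, that is at most $3\eta/(8\lambda)$.

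\section{Non-Asymptotic Analysis for General Manifolds}\label{sec:finite}

In this section $q=1$, $d\ge3$, $\X=[0,1]^d$, $\lambda\le1/4$ and $\eta\le1$. Any bounded feature space can be brought to this normalization by translating it and scaling the features, $\lambda$ and $\eta$ together. The learner receives $P_0$ and $n\ge1$ unlabeled points from each of $P_1,\ldots,P_T$, all independent. Let $\M_{T,n}(g)$ be the corresponding minimax error over $g$-compatible pairs on $\X$.

Equality of marginals can no longer be tested, so we keep a single ball and use data to shrink it. The routine $\Shrink(C,r;B,\tau)$ takes a center $C\in\G$, a radius $r$, a batch $B$ of unlabeled points and a tolerance $\tau$.
\begin{enumerate}
\item Perform DRO on $\B_r(C|\G)$, obtaining a classifier $h$ with worst-case error $\Delta$.
\item Let $\widehat P^h$ be the empirical measure of the pairs $(x,h(x))$, $x\in B$, and put $r'=2\lambda\Delta+2\tau$.
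\item If $r'<r$ and some $C'\in\G$ has $\W(C',\widehat P^h)\le r'/2$, return $(C',r')$. Otherwise return $(C,r)$.
\end{enumerate}
Algorithm \ref{alg:fin} calls this routine according to a schedule. Depending on the parameters, it splits each sample into batches, pools consecutive samples, or reuses a sample. The schedules are specified in the proof and do not depend on $g$.\footnote{To avoid measurability questions, round the features in $\widehat P^h$ to a fine finite grid after labeling them. The algorithm is then a finite decision tree and uses finitely many classifiers. The constants in Lemma \ref{lem:emp} leave room for this rounding.}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Shrinking-Ball DRO}\label{alg:fin}
\KwIn{$P_0$, the unlabeled samples, a schedule of batches, and a tolerance $\tau$}
$(C,r)\leftarrow(P_0,0)$\;
\For{$t=1,\ldots,T$}{
$r\leftarrow r+\eta$\;
\lForEach{batch $B$ scheduled at time $t$}{$(C,r)\leftarrow\Shrink(C,r;B,\tau)$}
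output $h_t\leftarrow$ DRO on $\B_r(C|\G)$\;
}
\end{algorithm}

\begin{theorem}[Non-asymptotic Guarantee]\label{thm:finup}
Let $(\G,\Hc)$ be $g$-compatible, let $\delta\in(0,1)$, and put $\ell=\log(enT/\delta)$. With a suitable schedule and tolerance, on every $\eta$-path, Algorithm \ref{alg:fin} satisfies
\[
R_{P_t}(h_t)\le g(\rho_t(\eps))\qquad\text{for all }1\le t\le T
\]
with probability at least $1-\delta$, in each of the following cases.
\begin{enumerate}
\item[(a)] $\Hc$ is arbitrary and $\eps=64(d+1)\bigl[(\eta/n)^{1/(d+1)}+(\eta\ell/n)^{1/3}\bigr]$.
\item[(b)] $\Hc$ has VC dimension $V$ and $\eps=64(d+1)\bigl[n^{-1/d}+\sqrt{(V+1)\ell/n}\,\bigr]$.
\end{enumerate}
\end{theorem}

Thus the sampling errors of different domains do not add up: they enter through one slack $\eps$. To describe the smallest possible slack, put
\[
\eps_*=\min\bigl\{n^{-1/d},\ (\eta/n)^{1/(d+1)}\bigr\}.
\]

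\begin{theorem}[Non-asymptotic Lower Bound]\label{thm:finlow}
For every nondecreasing $g\le1/2$, every $n\ge1$ and every $T\ge31$,
\[
\M_{T,n}(g)\ge g\bigl(\rho_{\lfloor T/31\rfloor}(10^{-4}\eps_*)\bigr).
\]
This holds for a finite family $\G$ and a class $\Hc$ of VC dimension at most one.
\end{theorem}

The two theorems agree up to constant factors in the horizon and the slack in two regimes. If $\eta\le n^{-1/d}$, they agree for arbitrary $\Hc$ whenever $\ell\le(n/\eta)^{(d-2)/(d+1)}$. If $\eta\ge n^{-1/d}$, they agree whenever $(V+1)\ell\le n^{1-2/d}$. For affine $g$, neither side condition is needed.

\begin{corollary}[Sharp Rate below the Critical Slope]\label{cor:rate}
Let $g(r)=\min\{1,\alpha+\beta r\}$ with $\alpha\ge0$, $\beta>0$ and $2\alpha+2\lambda\beta<1$. There are $c_1,c_2>0$, depending only on $d,\lambda,\alpha,\beta$, such that for all $n\ge1$, $\eta\le1$ and $T\ge62/\eta$,
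\[
c_1\eps_*\le\M_{T,n}(g)-\frac{\alpha}{1-2\lambda\beta}\le c_2\eps_* .
\]
The learner attaining the upper bound does not use $P_0$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The guarantee that a compatibility function provides is governed by the set $\{r:r\le2\lambda g(r)\}$ and its gaps. The recursion \eqref{eq:rho} gives the exact minimax error at every horizon for $q=1$, and the exact long-run error for every $q$. Sampling enlarges this set by an additive slack.

Some questions remain. For $q>1$ and short horizons, our two bounds need not coincide. With finite samples, the optimal slack is open when $g$ is general, $\Hc$ is unrestricted and $\eta>n^{-1/d}$, and we have not shown that the terms involving $\ell$ are necessary. Our lower bounds concern the worst compatible family, so particular families may allow faster rates. Finally, our algorithms, like $\DRODA$, optimize over subsets of $\G$, and we make no claim about their running time.

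\begin{thebibliography}{99}
\bibitem{bdllp} S.~Ben-David, T.~Lu, T.~Luu and D.~P\'al. Impossibility theorems for domain adaptation. \emph{AISTATS}, 2010.
\bibitem{bdu} S.~Ben-David and R.~Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. \emph{ALT}, 2012.
\bibitem{bertsekas} D.~Bertsekas and I.~Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Trans.\ Automatic Control}, 16, 1971.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chen} Z.~Chen et al. Rethinking the flow-based gradual domain adaptation: a semi-dual optimal transport perspective. arXiv:2602.01179, 2026.
\bibitem{frogner} C.~Frogner, S.~Claici, E.~Chien and J.~Solomon. Incorporating unlabeled data into distributionally robust learning. arXiv:1912.07729, 2019.
\bibitem{he} Y.~He, H.~Wang, B.~Li and H.~Zhao. Gradual domain adaptation: theory and algorithms. arXiv:2310.13852, 2023.
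\bibitem{heidarizadeh} A.~Heidarizadeh, A.~Awad, H.~Cai and G.~K.~Atia. Confidence-guided self-training for gradual domain adaptation. \emph{AISTATS}, 2026.
\bibitem{keehan} D.~Keehan, E.~Anderson and W.~Wiesemann. Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566, 2025.
\bibitem{kumar} A.~Kumar, T.~Ma and P.~Liang. Understanding self-training for gradual domain adaptation. \emph{ICML}, 2020.
\bibitem{ms} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{micchelli} C.~Micchelli and T.~Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.
\bibitem{saberi} A.~H.~Saberi, A.~Najafi, A.~Emrani, A.~Behjati, Y.~Zolfimoselo, M.~Shadrooy, A.~Motahari and B.~H.~Khalaj. Gradual domain adaptation via manifold-constrained distributionally robust optimization. \emph{NeurIPS}, 2024. arXiv:2410.14061.
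\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wang} H.~Wang, B.~Li and H.~Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. \emph{ICML}, 2022.
\bibitem{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.
\end{thebibliography}

\appendix

\section{Proofs for the Theorems and Corollaries}\label{app:thm}

Lemmas are stated where they are first needed and proved in Appendix \ref{app:lem}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
When $P_\X=Q_\X$, put $D(P,Q)=\int|P(y=1|x)-Q(y=1|x)|\,dP_\X(x)$. The following two lemmas hold for every $q\ge1$.

\begin{lemma}\label{lem:label}
If $P_\X=Q_\X$, then for every distribution $Q'$ and classifier $h$,
\[
\W(P,Q')\le\lambda D(P,Q)+\W(Q,Q'),\qquad D(P,Q)\le R_P(h)+R_Q(h).
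\]
The second inequality also holds for a fair coin $h$. For every classifier $h$, we have $\W(P,P^h)\le\lambda R_P(h)$.
\end{lemma}

\begin{lemma}\label{lem:center}
Let $C\in\G$, and let $S\subseteq\B_a(C|\G)$ be a nonempty set of distributions with a common feature marginal. Then $S\subseteq\B_{\Phi(a)}(C'|\G)$ for some $C'\in\G$.
\end{lemma}

By induction $P_t\in S_t$, so $R_{P_T}(h^*)\le\Delta(S_T)$.

(a) We claim that $S_t$ lies in a ball of radius $\rho_t$ centered in $\G$. This is clear for $t=0$. If $S_{t-1}\subseteq\B_{\rho_{t-1}}(C|\G)$, the triangle inequality gives $S_t\subseteq\B_{\rho_{t-1}+\eta}(C|\G)$, and Lemma \ref{lem:center} proves the claim for $t$. Compatibility now gives $\Delta(S_T)\le g(\rho_T)$.

(b) Put $v_0=0$ and $v_t=g(\Phi(2\lambda v_{t-1}+\eta))$. Suppose $D\le2v_{t-1}$ on all pairs in $S_{t-1}$, as is true for $t=1$. Each $Q\in S_t$ has a predecessor $Q'\in S_{t-1}$, so Lemma \ref{lem:label} gives
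\[
\W(P_{t-1},Q)\le\lambda D(P_{t-1},Q')+\W(Q',Q)\le2\lambda v_{t-1}+\eta .
\]
Lemma \ref{lem:center} and compatibility yield $\Delta(S_t)\le v_t$. By Lemma \ref{lem:label}, $D\le2v_t$ on all pairs in $S_t$, which continues the induction.

Finally, if $v_{t-1}\le g(\rho_\infty)$, then \eqref{eq:fixed} gives $v_t\le g(\Phi(\rho_\infty+\eta))=g(\rho_\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The upper bounds follow from Theorem \ref{thm:upper} after adding a fair coin to $\Hc$. If DRO selects the coin, the learner outputs a constant classifier of random sign. By Lemma \ref{lem:rho}, $\rho_T=\rho_\infty$ for $T\ge2\lceil\lambda/\eta\rceil$. It remains to prove the lower bound. A $\bar g$-compatible pair is $g$-compatible, so assume $g=\bar g$.

\emph{Labelings.} All our constructions use the same labelings. Suppose we are given numbers satisfying
\begin{equation}\label{eq:bu}
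b_0=u_0=0,\qquad 0\le b_t\le2\lambda u_t\le\lambda .
\end{equation}
Split $[0,1)$ into four intervals of lengths
\[
\tfrac12-u_t,\qquad \tfrac12-u_t,\qquad u_t+\tfrac{b_t}{2\lambda},\qquad u_t-\tfrac{b_t}{2\lambda}.
\]
On these intervals, let $(f_t^+,f_t^-)$ equal $(1,1)$, $(-1,-1)$, $(1,-1)$ and $(-1,1)$, respectively. For $U$ uniform on $[0,1)$ and $\sigma\in\{\pm1\}$,
\begin{equation}\label{eq:labels}
\Pr\bigl(f_t^\sigma(U)=1\bigr)=\frac12+\frac{\sigma b_t}{2\lambda},\qquad
\Pr\bigl(f_t^+(U)\ne f_t^-(U)\bigr)=2u_t .
\end{equation}
Given Borel maps $t(x)$ and $U(x)$, say that a distribution has \emph{type $(t,\sigma)$} if, under it, $t(X)=t$, $U(X)$ is uniform, and $y=f_t^\sigma(U(X))$. Types $(0,+)$ and $(0,-)$ coincide.

\begin{lemma}\label{lem:branch}
Suppose every member of a finite family $\G$ has a type. Let $r_t\ge0$ satisfy $u_t\le g(r_t)$, and suppose $\W(P,Q)\ge r_t$ whenever $Q\in\G$ has type $(t,\sigma)$ and $P\in\G$ has type $(s,-\sigma)$. Then there is a finite class $\Hc$ of VC dimension at most one such that $(\G,\Hc)$ is $g$-compatible. Its members depend only on $(t(x),U(x))$. It contains an error-free classifier for each member of $\G$, and a classifier with error at most $1/2$ on all of $\G$.
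\end{lemma}

\emph{Marginals.} We choose atomless measures $\mu_0,\ldots,\mu_T$ on disjoint sets such that every coupling of $\mu_s$ and $\mu_t$ satisfies
\begin{equation}\label{eq:clock}
\E\|X-X'\|_p^q\ge|t-s|\eta/2,\qquad\text{with equality if }|t-s|=1 .
\end{equation}
For $q=1$, let $\mu_t$ be the law of $(t+U)\eta/2$ on $\mathbb{R}$. When $s<t$, every coupling moves all mass to the right, so its cost is the difference of the means.

For $q>1$, put $a=(\eta/2)^{1/q}$. Choose $a'\in(0,a)$ with $2^{q-1}(a')^q\ge a^q$, and $\xi>0$ with $(a')^p+2\xi^p=a^p$. Let $v$ be a Borel bijection from $[0,1)$ to the unit $\ell_p$-circle of $\mathbb{R}^2$. Let $\mu_t$ be the law in $\mathbb{R}\times\mathbb{R}^2\times\mathbb{R}^2$ of $(ta',\xi v(U),0)$ for even $t$, and of $(ta',0,\xi v(U))$ for odd $t$. Any two points on consecutive circles are at distance exactly $a$. If $|t-s|=j\ge2$, the cost is at least $(ja')^q\ge ja^q$. This proves \eqref{eq:clock}.

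In both cases $t$ and $U$ can be read from $X$.

\emph{The instance.} Take $b_t=r_t=\rho_t$, and $u_t=g(\rho_t)$ for $t\ge1$. Condition \eqref{eq:bu} holds because $\rho_t\in F$ and $g\le1/2$. Let $P_t^\sigma$ have marginal $\mu_t$ and labels $f_t^\sigma(U)$, and let $\G$ consist of these distributions.

Couple the labels of $P_{t-1}^\sigma$ and $P_t^\sigma$ maximally, and extend this to a coupling of the two distributions. By \eqref{eq:labels} and \eqref{eq:clock}, its cost is $\eta/2+(\rho_t-\rho_{t-1})/2\le\eta$. Hence each sign gives an $\eta$-path. Under any coupling, the labels differ with probability at least the difference of the class probabilities. Therefore
\[
\W(P_s^{-\sigma},P_t^\sigma)\ge\frac{|t-s|\eta}{2}+\frac{\rho_s+\rho_t}{2}\ge\rho_t,
\]
where we used $\rho_t-\rho_s\le|t-s|\eta$. Lemma \ref{lem:branch} supplies the class $\Hc$.

The two paths give the learner identical input. By \eqref{eq:labels}, every classifier $h$ has $R_{P_T^+}(h)+R_{P_T^-}(h)\ge2u_T$. So every learner has expected error at least $u_T=g(\rho_T)$ on one of them.
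\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crit}]
By Theorem \ref{thm:exact} and \eqref{eq:fixed}, $\sup_T\M_T(g)=\rho_\infty/(2\lambda)$, with radii computed from $\bar g$. The description of $\rho_\infty$ in Lemma \ref{lem:rho} gives the criterion. In the affine case,
\[
F=\{r\in[0,\lambda]:(1-2\lambda\beta)r\le2\lambda\alpha\}=\bigl[0,\,2\lambda\min\{\tfrac12,A\}\bigr].
\]
Thus $\bar g(\rho_\infty)=\min\{1/2,A\}$ and $\rho_T=\min\{T\eta,\rho_\infty\}$. Apply Theorem \ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Here $F=\{0\}$ and $g(0)=0$, so Algorithm \ref{alg:pop} has error zero on every $g$-compatible instance.

Put $b_t=\min\{t\eta/2,\lambda\}$ and $u_t=b_t/(2\lambda)$. Let $P_t^\sigma$ be the law of
\[
X=\frac{\eta}{4}\bigl(t+U,\ \sigma\mathbf{1}\{t\ge1\}\bigr),\qquad y=f_t^\sigma(U),
\]
and let $\G$ consist of these distributions for $0\le t\le T$. With the coupling used above, the first step of either path costs at most $3\eta/4$, and each later step costs at most $\eta/2$. For $t\ge1$, comparing coordinate means and class probabilities gives
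\[
\W(P_s^{-\sigma},P_t^\sigma)\ge\frac{|t-s|\eta}{4}+\frac\eta4+\frac{b_s+b_t}{2}\ge b_t+\frac\eta4=:r_t .
\]
Since $g(r_t)=u_t$, Lemma \ref{lem:branch}, with $r_0=0$, gives a $g$-compatible class $\Hc$ whose members ignore the second coordinate.

Run $\DRODA$ on the path $(P_t^+)$. We claim that its ball at stage $t-1$ contains both $P_t^+$ and $P_t^-$. This holds for $t=1$. Suppose it holds for some $t<T$, and put $h=h_{t-1}$. Then $h$ has error at most $\Delta_{t-1}$ on both distributions. As $h$ ignores the second coordinate, $\W((P_t^+)^h,(P_t^-)^h)\le\eta/2$. For either sign $\sigma$, passing through $(P_t^\sigma)^h$ and $P_t^\sigma$ gives
\[
\W\bigl((P_t^+)^h,P_{t+1}^\sigma\bigr)\le\frac\eta2+\lambda\Delta_{t-1}+\frac\eta2 .
\]
This is the radius of the next ball, which proves the claim.

By Lemma \ref{lem:branch}, $\Delta_{T-1}\le1/2$, so the output has error at most $1/2$ on each of $P_T^\pm$. Since $T\ge2\lambda/\eta$, we have $f_T^+=-f_T^-$, and the two errors sum to one. Both therefore equal $1/2$.
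\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finup}]
We need a concentration bound and a deterministic property of $\Shrink$.

\begin{lemma}\label{lem:emp}
For any $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$.
\begin{enumerate}
\item[(i)] The empirical measure of $m$ independent points of $\X\times\{\pm1\}$ is within distance
\[
\zeta(m)=10(d+1)\bigl(m^{-1/d}+\sqrt{\ell/m}\bigr)
\]
of the average of their laws.
\item[(ii)] For $n$ independent points from $P_\X$ and a countable class of VC dimension at most $V$, every $h$ in the class satisfies
\[
\W(\widehat P^h,P^h)\le\zeta_V=20(d+1)\bigl(n^{-1/d}+\sqrt{(V+1)\ell/n}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shrink}
Let $C\in\G$, let $\mathcal{P}\subseteq\B_r(C|\G)$ be a finite set of diameter at most $\omega$, and let $\bar P$ be a mixture of its members. Suppose that $\W(\widehat P^h,\bar P^h)\le\tau-\omega$ in a call $\Shrink(C,r;B,\tau)$. Then the returned ball contains $\mathcal{P}$ and has radius at most $\min\{r,2\lambda g(r)+2\tau\}$.
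\end{lemma}

\emph{Schedules.} For (a), put $m=\bigl\lceil\max\{(n/\eta)^{d/(d+1)},(n/\eta)^{2/3}\ell^{1/3}\}\bigr\rceil$ and use one of the first two schedules below. For (b), use the third.
\begin{itemize}
\item \emph{Splitting}, if $m\le n$. At each time, use $J=\lfloor n/m\rfloor$ disjoint batches of size $m$ from the current sample. Set $\tau=\zeta(m)$ and $\eps'=2\tau+\eta/J$.
\item \emph{Pooling}, if $m>n$. Put $k=\lceil m/n\rceil$. At times $k,2k,\ldots$, use one batch formed from the last $k$ samples. Set $\tau=\zeta(m)+(k-1)\eta$ and $\eps'=2\tau+(k+1)\eta$.
\item \emph{Reuse}. Set $\tau=\zeta_V$. At each time, use the whole current sample $J=\lceil\eta/\tau\rceil$ times. Set $\eps'=2\tau+\eta/J$.
\end{itemize}
In the first two cases $\eps'\le2\zeta(m)+6m\eta/n\le\eps$. In the third, $\eps'\le3\zeta_V\le\eps$.

Under splitting and pooling, the classifier in a call is determined by earlier batches, so Lemma \ref{lem:emp}(i) applies conditionally on them. Under reuse, apply Lemma \ref{lem:emp}(ii) once per domain. There are at most $nT$ events. Hence, with probability at least $1-\delta$, every call satisfies the deviation hypothesis of Lemma \ref{lem:shrink}. Here $\mathcal{P}$ is the set of domains contributing to the batch, with $\omega=(k-1)\eta$ under pooling and $\omega=0$ otherwise.

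Work on this event. Between calls, the center is fixed and the radius grows by $\eta$ per step. By induction, the ball contains $\mathcal{P}$ before and after each call, and it contains $P_t$ at time $t$. Let $r_t$ be its radius at the end of time $t$. Then $R_{P_t}(h_t)\le g(r_t)$, and it suffices to show that $r_t\le\rho_t(\eps')$.

\emph{Splitting and reuse.} Assume $r_{t-1}\le\rho_{t-1}(\eps')$. Throughout time $t$, the radius $r$ is at most $\rho_{t-1}(\eps')+\eta$. If $r>\rho_t(\eps')$, then $r\notin F_{\eps'}$ by \eqref{eq:rho}, so the next call returns a radius of at most
\[
2\lambda g(r)+2\tau<r-\eta/J .
\]
Calls never increase the radius. If $r_t>\rho_t(\eps')$, all $J$ calls would therefore decrease it by more than $\eta/J$. This would give $r_t<\rho_{t-1}(\eps')\le\rho_t(\eps')$, a contradiction.

\emph{Pooling.} Let $a$ be the first positive multiple of $\eta$ outside the bounded set $F_{\eps'}$. Then $\rho_t(\eps')\ge\min\{t\eta,a-\eta\}$ and
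\[
2\lambda g(a)+2\tau<a-(k+1)\eta .
\]
In particular, the first window of $k$ steps starts with radius at most $a-(k+1)\eta$. In any window that starts this way, the radius stays at most $a-\eta$. The call at its end returns a radius of at most $2\lambda g(a)+2\tau$, so the next window starts this way too. Since also $r_t\le t\eta$, we obtain $r_t\le\min\{t\eta,a-\eta\}\le\rho_t(\eps')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finlow}]
We modify the construction of Theorem \ref{thm:exact}. Part of the distance between the two signs now comes from a difference in their marginals that the samples cannot reveal.

\emph{Parameters.} Put
\[
T'=\lfloor T/31\rfloor,\quad \eps=10^{-4}\eps_*,\quad \eps_0=\min\{\eta,\eps\},\quad L=\eps/\eps_0,\quad w=120\eps,\quad N=10\lceil65Ln\rceil .
\]
For $0\le t\le T'$, let $r_t=\rho_t(\eps)$ and $b_t=(1-\eps_0)(r_t-\eps)_+$. Let $u_0=0$ and $u_t=g(r_t)$ for $t\ge1$. Since $r_t\in F_\eps$, condition \eqref{eq:bu} holds and $(r_t-\eps)_+\le\lambda\le1/4$. Hence
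\begin{equation}\label{eq:bt}
0\le b_t-b_{t-1}\le(1-\eps_0)\eta,\qquad r_t\le b_t+\min\{t\eta,\eps\}+\eps_0/4 .
\end{equation}

\begin{lemma}\label{lem:code}
If $N$ is a positive multiple of $10$, there are nonempty sets $\Gamma^+,\Gamma^-\subseteq\{\pm1\}^N$ with two properties. Every word of $\Gamma^+$ differs from every word of $\Gamma^-$ in at least $N/10$ coordinates. For a uniformly random word of either set, any $N/10$ coordinates are independent uniform signs.
\end{lemma}

\emph{Distributions.} The definition of $\eps_*$ gives $\eps^dLn=\max\{\eps^dn,\eps^{d+1}n/\eta\}\le10^{-4d}$. As $4N\le2640Ln$ and $d\ge3$,
\[
2w(4N)^{1/d}\le240\cdot14\cdot10^{-4}<1/2 .
\]
So $[0,1/2]^d$ contains a grid of mesh $w$ with $2\lceil(4N)^{1/d}/2\rceil$ points per side. Choose $2N$ disjoint pairs $(x_j^+,x_j^-)$ of adjacent grid points. Also put $c_t=(b_t,1,0,\ldots,0)$. We call all these points \emph{sites}.

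For $z\in[-1,1]^{2N}$, let $\nu_{t,z}$ give mass $1/2$ to $c_t$ and mass $(1\pm z_j)/(8N)$ to $x_j^\pm$. The $1$-Wasserstein distance between $\nu_{t,z}$ and $\nu_{s,z'}$ is
\begin{equation}\label{eq:macro}
\frac{|b_t-b_s|}{2}+\frac{w\|z-z'\|_1}{8N}.
\end{equation}
For the upper bound, move $c_t$ to $c_s$ and move mass within each pair. For the lower bound, integrate the function that equals $\pm(w/2)\operatorname{sign}(z_j-z_j')$ at $x_j^\pm$ and $b_i\operatorname{sign}(b_t-b_s)$ at $c_i$. It is $1$-Lipschitz on each of the two groups of sites. It is bounded by $1/4$ in absolute value and the groups are at least $1/2$ apart, so it is $1$-Lipschitz on their union.

Choose $0<\xi\le\eps_0\eta/4$ smaller than every distance between distinct sites. Let $P[t,\sigma,z]$ be the law of
\[
X=Y+\xi\,\frac{t+U}{T'+1}\,e_1,\qquad y=f_t^\sigma(U),
\]
where $Y\sim\nu_{t,z}$ is independent of $U$ and $e_1$ is the first basis vector. Then $X\in[0,1]^d$, and $X$ determines $(t,U)$. So this distribution has type $(t,\sigma)$. Moreover,
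\begin{equation}\label{eq:dist}
\left|\W\bigl(P[t,\sigma,z],P[s,\sigma',z']\bigr)-\frac{|b_t-b_s|}{2}-\frac{|\sigma b_t-\sigma'b_s|}{2}-\frac{w\|z-z'\|_1}{8N}\right|\le\xi .
\end{equation}
Indeed, replacing $X$ by $Y$ changes the cost of any coupling by at most $\xi$. The site and the label are independent, so they can be coupled optimally at the same time, and \eqref{eq:labels} and \eqref{eq:macro} give their costs. If $(t,\sigma)=(s,\sigma')$, we can use the same $U$ on both sides, and the distance is at most $w\|z-z'\|_1/(8N)$.

\emph{Paths.} Fix a sign $\sigma$ and words $Z_1,Z_2,\ldots\in\Gamma^\sigma$. Write $\widetilde Z_i=(Z_i,0)$ for odd $i$ and $\widetilde Z_i=(0,Z_i)$ for even $i$, both in $\mathbb{R}^{2N}$. For $\theta\in[0,T']$, put
\[
z(\theta)=\sum_{i\ge1}\bigl(1-|\theta/L-i|\bigr)_+\widetilde Z_i .
\]
Each half of $z(\theta)$ is a nonnegative multiple of one word of $\Gamma^\sigma$, and the two multipliers sum to $\min\{1,\theta/L\}$. The map $z$ is $(2N/L)$-Lipschitz in $\ell_1$.

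The path starts at $P_0=P[0,\sigma,0]$, which does not depend on $\sigma$, and stays there for $T-31T'$ steps. Then come phases $t=1,\ldots,T'$, of $31$ steps each. The first $30$ steps of phase $t$ visit $P[t-1,\sigma,z(\theta)]$ for $\theta=t-1+j/30$, $j=1,\ldots,30$. Each costs at most
\[
\frac{w}{8N}\cdot\frac{2N}{30L}=\eps_0\le\eta .
\]
The last step goes to $P[t,\sigma,z(t)]$. By \eqref{eq:bt} and \eqref{eq:dist}, it costs at most $b_t-b_{t-1}+\xi\le\eta$. Let $\G$ be the finite set of distributions occurring on these paths, over all signs and words.

\emph{Compatibility.} Take $Q=P[t,\sigma,z]\in\G$ with $t\ge1$, and $P=P[s,-\sigma,z']\in\G$. The vector $z$ was formed at some $\theta\ge t$. In each half, the words underlying $z$ and $z'$ have opposite signs in at least $N/10$ coordinates. Hence $\|z-z'\|_1\ge(N/10)\min\{1,t/L\}$. Since $\eps\min\{1,t/L\}=\min\{t\eta,\eps\}\ge\eps_0$, inequalities \eqref{eq:dist} and \eqref{eq:bt} give
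\[
\W(P,Q)\ge b_t+\tfrac32\min\{t\eta,\eps\}-\xi\ge b_t+\min\{t\eta,\eps\}+\eps_0/4\ge r_t .
\]
The case $t=0$ is trivial, so Lemma \ref{lem:branch} supplies the class $\Hc$.

\emph{Indistinguishability.} Given $\sigma$, draw the words $Z_i$ independently and uniformly from $\Gamma^\sigma$. Consider all the unlabeled data, together with the feature vector of one test point from $P_T$. The variables $U$ of these points are uniform and independent of their sites. Given the words, the probability of any particular list of sites is a product with one factor per point. Each factor is a function of at most one coordinate of one word, and this function does not depend on $\sigma$.

The word $Z_i$ affects only domains with $|\theta-iL|<L$. There are at most $(60L+1)+(2L+1)\le64L$ of them. So the product involves at most $64Ln+1\le N/10$ coordinates of each word. By Lemma \ref{lem:code}, its expectation is the same for both signs.

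Thus, for any learner, the joint law of $(\widehat h(X),U)$ at the test point does not depend on $\sigma$. By \eqref{eq:labels}, the average errors under the two signs sum to at least $2u_{T'}$. On some path, the expected error is therefore at least $u_{T'}=g(\rho_{T'}(\eps))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Put $\kappa=2\lambda\beta\in(0,1)$. Implicit constants depend only on $d,\lambda,\alpha,\beta$.

\emph{Lower bound.} Apply Theorem \ref{thm:finlow} to $\bar g$, with $\eps=10^{-4}\eps_*$. Since $\lambda+\eps\le1/2$ and $\eta\le1$, we have $2\lceil(\lambda+\eps)/\eta\rceil\le2/\eta\le T/31$. By Lemma \ref{lem:rho}, the lower bound is $u=\bar g(\rho_\infty(\eps))$. By \eqref{eq:fixed}, either $u=1/2$ or $u=\alpha+\beta(2\lambda u+\eps)$. Hence
\[
u\ge\min\Bigl\{\frac12,\ \frac{\alpha+\beta\eps}{1-\kappa}\Bigr\}.
\]
This suffices, because $\alpha/(1-\kappa)<1/2$ and $\eps_*\le1$.

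\emph{Upper bound.} Pool the last $k=\lceil\eps_*/\eta\rceil\le T$ samples. Their distributions form a set $\mathcal{P}$ of diameter at most $(k-1)\eta\le\eps_*$. The pool has $M=kn\ge\max\{n,n\eps_*/\eta\}\ge\eps_*^{-d}$ points. If $M=1$, then $\eps_*=1$ and there is nothing to prove. Otherwise, let $J=\lfloor\sqrt{M/2}\rfloor$ and fix disjoint batches $B_1,\ldots,B_J$ of sizes
\[
m_j=\lfloor M/(2j^2)\rfloor\ge M/(4j^2).
\]
These sizes sum to less than $M$. Take $\ell=2\log M$ in Lemma \ref{lem:emp}, and put $\tau_j=\zeta(m_j)+\eps_*$. As $d\ge3$, we have $\tau_j=O(j\eps_*)$.

Start with any center in $\G$ and radius $d+1$, so that the ball is all of $\G$. Call $\Shrink$ with $(B_j,\tau_j)$ in the order $j=J,\ldots,1$. With probability at least $1-J/M^2\ge1-\eps_*$, Lemma \ref{lem:shrink} applies to every call. Each call then keeps $\mathcal{P}$ in the ball and replaces $r$ by at most $\kappa r+2\lambda\alpha+2\tau_j$. The final radius satisfies
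\[
r\le\kappa^J(d+1)+\sum_{j=1}^J\kappa^{j-1}(2\lambda\alpha+2\tau_j)\le\frac{2\lambda\alpha}{1-\kappa}+O(\eps_*),
\]
because $\kappa^J=O(M^{-1/2})=O(\eps_*)$. DRO on this ball has error at most $\alpha+\beta r\le\alpha/(1-\kappa)+O(\eps_*)$ on $P_T$. The failure event adds at most $\eps_*$ to the expected error.
\end{proof}

\section{Proofs for the Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:rho}]
The set $F_\eps$ contains $0$ and lies in $[0,2\lambda\sup g+\eps]$. It is closed under increasing limits because $g$ is nondecreasing, so the maximum exists. The map $\Phi_\eps(a)$ is nondecreasing in $a$ and $\eps$, which gives monotonicity in $\eps$. Now fix $\eps$ and omit it from $\rho_t(\eps)$. Since $\rho_{t-1}\in F_\eps$, we have $\rho_t\ge\rho_{t-1}$.

Once two consecutive terms agree, the sequence is constant. If $\rho_{t+2}>\rho_{t+1}$, then $\rho_{t+2}>\rho_t+\eta$, by the maximality of $\rho_{t+1}$. Thus $\rho_{2j}>\rho_{2j-1}$ forces $\rho_{2j}>j\eta$. This is impossible for $j\eta\ge2\lambda\sup g+\eps$, which proves that the sequence is constant from the stated time.

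The identity $\Phi_\eps(\rho_\infty+\eta)=\rho_\infty$ shows that $F_\eps\cap(\rho_\infty,\rho_\infty+\eta]$ is empty. Conversely, if $a\ge0$ and $F_\eps\cap(a,a+\eta]$ is empty, induction gives $\rho_t\le a$ for all $t$. Finally, the nonempty interval $[\rho_\infty,2\lambda g(\rho_\infty)+\eps]$ lies in $F_\eps$ by monotonicity of $g$. It must therefore be a single point, which is \eqref{eq:fixed}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:label}]
Couple $(X,y)\sim P$ and $(X,\tilde y)\sim Q$ with the same features, coupling the labels maximally given $X$. Then $\Pr(y\ne\tilde y)=D(P,Q)$. Glue this along $(X,\tilde y)$ to any coupling of $Q$ with $(X',y')\sim Q'$. The feature cost is unchanged, and $\mathbf{1}\{y\ne y'\}\le\mathbf{1}\{y\ne\tilde y\}+\mathbf{1}\{\tilde y\ne y'\}$. This proves the first inequality.

We have $D(P,P^h)=R_P(h)$ and $P^h=Q^h$, so the second inequality is the triangle inequality for $D$. For a fair coin it reads $D\le1$. The last claim is the first inequality with $Q=Q'=P^h$.
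\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Let $a'=\sup_{P,Q\in S}\W(P,Q)$ and $r=\min\{a,a'\}$. Then $S\subseteq\B_r(C'|\G)$, where $C'=C$ if $r=a$, and $C'$ is any member of $S$ otherwise. Compatibility gives $\Delta(S)\le g(r)$.

By Lemma \ref{lem:label}, $\W(P,Q)\le\lambda(R_P(h)+R_Q(h))$ for all $P,Q\in S$ and $h\in\Hc$. Hence
\[
r\le a'\le2\lambda\Delta(S)\le2\lambda g(r).
\]
So $r\in F\cap[0,a]$, and $r\le\Phi(a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:branch}]
It is enough to assign one type to each member of $\G$ and to assume the distance hypothesis for the assigned types. This is the form in which we apply the lemma, with the type given by the path on which a member was constructed.

Let $f_t^0$ agree with $f_t^\pm$ where they coincide, and with each of them on half of the set where they differ. Its error against either is $u_t$. For $r\in\mathbb{R}$ and a sign $\sigma$, define
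\[
h_{\sigma,r}(x)=
\begin{cases}
f_{t(x)}^0(U(x)),& r_{t(x)}\le r,\\
f_{t(x)}^\sigma(U(x)),& r_{t(x)}>r.
\end{cases}
\]
These classifiers form a finite class $\Hc$. For $r<0$, $h_{\sigma,r}$ is error-free on all members of sign $\sigma$. For large $r$, it equals a classifier $h^0$ with error $u_t\le1/2$ on both types $(t,\pm)$.

Let $C\in\G$ have sign $\sigma$, and let $Q\in\B_r(C|\G)$ have type $(t,\sigma')$. If $r_t\le r$, then $R_Q(h_{\sigma,r})=u_t\le g(r_t)\le g(r)$. If $r_t>r$, the distance hypothesis forces $\sigma'=\sigma$, so $R_Q(h_{\sigma,r})=0$. This proves compatibility.

The sets $\{h_{\sigma,r}\ne h^0\}$ are nested for a fixed sign and disjoint for opposite signs. If one of them contains two given points, no set of the opposite sign contains either point, and the nested sets cannot isolate each of the two. Hence no pair of points is shattered.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
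The space $\X\times\{\pm1\}$, with metric $\|x-x'\|_p+\lambda\mathbf{1}\{y\ne y'\}$, has diameter at most $d+1$. Let $\mathcal{L}$ be the set of $1$-Lipschitz functions that vanish at a fixed point, and put $\|\nu\|_{\mathcal{L}}=\sup_{f\in\mathcal{L}}\int f\,d\nu$. We use two standard facts. Kantorovich--Rubinstein duality \cite{villani} states that $\W(P,Q)=\|P-Q\|_{\mathcal{L}}$. The bounded differences inequality \cite{blm} states that a function of $m$ independent variables, each of which can change it by at most $c$, is sub-Gaussian about its mean with variance proxy $mc^2/4$.

Let $\mathcal{D}_j$ be the partition into $2^{jd+1}$ cells, each a dyadic cube of side $2^{-j}$ times a label. Choose $I$ with $m^{1/d}/2<2^I\le m^{1/d}$. For $f\in\mathcal{L}$, let $f_j$ equal, on each cell of $\mathcal{D}_j$, the value of $f$ at its center. Then $|f_0|\le d+1$, $|f_j-f_{j-1}|\le d2^{-j}$ and $|f-f_I|\le d2^{-I-1}$. So every signed measure $\nu$ of total variation at most $2$ satisfies
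\[
\|\nu\|_{\mathcal{L}}\le d2^{-I}+(d+1)\sum_{j=0}^I2^{-j}\sum_{A\in\mathcal{D}_j}|\nu(A)| .
\]
Suppose $\nu$ is random and $\E\,\nu(A)^2\le\pi(A)/m$ for some probability measure $\pi$. By Cauchy--Schwarz, the inner sum has mean at most $\sqrt{2^{jd+1}/m}$. Summing the geometric series, with $d\ge3$, gives
\begin{equation}\label{eq:dyadic}
\E\|\nu\|_{\mathcal{L}}\le2d\,m^{-1/d}+\frac{\sqrt2\,(d+1)}{1-2^{-1/2}}\,m^{-1/d}\le7(d+1)m^{-1/d}.
\end{equation}

(i) Apply \eqref{eq:dyadic} to the empirical measure minus the average law, with $\pi$ the average law. Changing one point changes the distance by at most $(d+1)/m$. So, with probability at least $1-e^{-\ell}$, it exceeds its mean by at most $(d+1)\sqrt{\ell/(2m)}$.

(ii) Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs. Symmetrization gives
\[
\E\sup_h\W(\widehat P^h,P^h)\le2\,\E\sup_h\Bigl\|\frac1n\sum_{i=1}^n\epsilon_i\delta_{(X_i,h(X_i))}\Bigr\|_{\mathcal{L}} .
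\]
Condition on the $X_i$. By Sauer's lemma, the class induces at most $(n+1)^V$ labelings of them. For each labeling, \eqref{eq:dyadic} applies with $\pi=\widehat P^h$, and the norm is sub-Gaussian with variance proxy $(d+1)^2/n$. The expected maximum of $K$ centered sub-Gaussian variables with proxy $v$ is at most $\sqrt{2v\log K}$. The right-hand side is therefore at most
\[
14(d+1)n^{-1/d}+2(d+1)\sqrt{2V\log(n+1)/n}.
\]
Bounded differences in the $X_i$ add at most $(d+1)\sqrt{\ell/(2n)}$, with probability at least $1-e^{-\ell}$. The total is less than $\zeta_V$ whenever $\ell\ge\log(n+1)$. Part (ii) is asserted, and used, only for such $\ell$; the value $\ell=\log(enT/\delta)$ of Theorem \ref{thm:finup} qualifies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Every member of $\mathcal{P}$ has error at most $\Delta\le g(r)$ under $h$, and hence so does $\bar P$. Mixing couplings gives $\W(\bar P,P)\le\omega$ for $P\in\mathcal{P}$. By Lemma \ref{lem:label},
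\[
\W(\widehat P^h,P)\le\W(\widehat P^h,\bar P^h)+\W(\bar P^h,\bar P)+\W(\bar P,P)\le\tau+\lambda\Delta=r'/2 .
\]
Thus an admissible center $C'$ exists, and every admissible center is within $r'$ of all members of $\mathcal{P}$. The returned ball contains $\mathcal{P}$ in either case, and its radius is $\min\{r,r'\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
This is the Gilbert--Varshamov argument \cite{ms}. Identify $\{\pm1\}^N$ with $\mathbb{F}_2^N$. A Hamming ball of radius $N/10$ has at most $2^{H(1/10)N}<2^{N/2}$ points, where $H$ is the binary entropy. So for every subspace of dimension at most $N/2$, some vector is at distance more than $N/10$ from it.

Start from $\{0\}$ and repeatedly adjoin such a vector. This gives a subspace $E$ of dimension $N/2$ whose nonzero words all have weight more than $N/10$. Let $\Gamma^+=E^\perp$. Its projection onto any $N/10$ coordinates is surjective, since otherwise a nonzero word of $E$ would be supported on them. The projection of a uniform word is therefore uniform.

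As $\Gamma^+$ also has dimension $N/2$, some vector $v$ is at distance more than $N/10$ from it. The pair $\Gamma^+$ and $\Gamma^-=\Gamma^++v$ has both properties.
\end{proof}

\end{document}
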